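# A Short Proof of the Performance Guarantee for Nuclear Norm Minimization with an Ellipsoidal Constraint

Claude

*Autonomous unpublished manuscript*

**Abstract**

Lee and Bresler stated an error bound for nuclear norm minimization with noisy measurements under a rank-restricted isometry condition. As printed, their theorem is false, and we give an explicit counterexample. It becomes true when the Frobenius norm of the rank-$r$ approximation error is replaced by $r^{-1/2}$ times its nuclear norm. We give a short, self-contained proof of this corrected theorem, with smaller constants and under the weaker hypothesis $\delta_{2r}<1/\sqrt2$, the sharp condition of Cai and Zhang. Earlier proofs split the error into many low-rank pieces, either consecutive blocks or the terms of a convex combination. Ours applies the isometry condition on a single set of $2r$ singular directions.

# 1 Introduction

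Suppose that a matrix $X\in\mathbb C^{m\times n}$ of nearly low rank is observed through $b=\mathcal AX+\nu$, where $\mathcal A$ is linear and $\|\nu\|_2\leqslant\epsilon$. A natural estimate is a matrix of least rank in the ellipsoid

$$\mathcal C=\{Z:\|\mathcal AZ-b\|_2\leqslant\epsilon\}.\tag{1}$$

Such a matrix is hard to compute, so one minimizes the nuclear norm over $\mathcal C$ instead [FHB01]. Recht, Fazel, and Parrilo [RFP10] justified this in the noiseless case through the rank-restricted isometry constants $\delta_k$. Noisy versions include [FCRP08] and [CP11].

Lee and Bresler [LB09, Theorem 2.1], adapting an argument of Candès [Can08], asserted a bound in terms of $\epsilon$ and $\|X-X_r\|_F$, where $X_r$ is a best rank-$r$ approximation of $X$. That statement is false (Proposition 2.3), so we cannot prove it verbatim. The obstruction is of the kind found by Cohen, Dahmen, and DeVore for sparse vectors [CDD09] and extended to matrices in [BDPPG14]. We prove the bound with $r^{-1/2}\|X-X_r\|_*$ in place of $\|X-X_r\|_F$, with no other weakening. We also deduce the printed inequality when $\operatorname{rank}(X)\leqslant 11r/3$ or $X_r\in\mathcal C$.

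Bounds of the corrected form are known. Oymak, Mohan, Fazel, and Hassibi [OMFH11] showed that Mirsky's inequality reduces them to statements about vectors, and we use their reduction. From there, two routes are standard.

The simplest that we know is the textbook argument for $\delta_{2r}<1/3$ [FR13, Theorem 6.9]; see also [Vyb16, Theorem 2.14] and [BSS26, Section 15.3]. It cuts the error into sorted blocks, applies a restricted orthogonality lemma to each block, and compares each block with its predecessor. Summing gives a null space property, a robust version of which is then converted into an error bound.

The second route, due to Cai and Zhang [CZ14], reaches the sharp threshold $\delta_{2r}<1/\sqrt2$. It writes the tail of the error as a convex combination of sparse vectors, constructed by induction. It then applies a quadratic identity with tuned parameters and solves a quadratic inequality. Traonmilin and Gribonval [TG18] generalized this method to cones, and R. Y. Zhang [Zha26] recently obtained the same threshold for the matrix LASSO.

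Our proof reaches the threshold of the second route and needs neither decomposition. We apply $I-\mathcal A^*\mathcal A$ to the leading rank-$r$ part of the error, and select the $r$ remaining singular directions on which *this image* is largest. The whole tail of the error can be moved onto those directions, after which one Cauchy–Schwarz inequality suffices. Our contribution is this argument, which we have not seen elsewhere. The sources of its ingredients are listed after the proof.

# 2 Performance Guarantee

Let $d=\min(m,n)$ and $1\leqslant r\leqslant d$. We write $\sigma_1(Z)\geqslant\dots\geqslant\sigma_d(Z)$ for the singular values of $Z\in\mathbb C^{m\times n}$. The nuclear norm $\|Z\|_*$ is their sum, and the Frobenius norm $\|Z\|_F$ is induced by $\langle Y,Z\rangle=\operatorname{Tr}(Z^HY)$.

Fix a linear operator $\mathcal A:\mathbb C^{m\times n}\to\mathbb C^p$, an arbitrary matrix $X$, and $b=\mathcal AX+\nu$ with $\|\nu\|_2\leqslant\epsilon$. Consider

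$$\text{P:}\qquad\min_{Z\in\mathbb C^{m\times n}}\|Z\|_*\quad\text{subject to}\quad\|\mathcal AZ-b\|_2\leqslant\epsilon.$$

The rank-restricted isometry constant $\delta_k$ of $\mathcal A$ is the least number such that

$$\bigl|\,\|\mathcal AZ\|_2^2-\|Z\|_F^2\,\bigr|\leqslant\delta_k\|Z\|_F^2\quad\text{whenever }\operatorname{rank}(Z)\leqslant k.\tag{2}$$

**Theorem 2.1** *Suppose that $\delta_{2r}<1/\sqrt2$. Then every solution $X^\star$ of P satisfies*

$$\|X^\star-X\|_F\leqslant C_0\,\frac{\|X-X_r\|_*}{\sqrt r}+C_1\epsilon,\tag{3}$$

*where*

$$C_0=\frac{2}{1-\sqrt2\,\delta_{2r}},\qquad C_1=\frac{2\sqrt2\,\sqrt{1+\delta_{2r}}}{1-\sqrt2\,\delta_{2r}}.$$

For comparison, the assertion of [LB09] is that $\delta_{3r}<1/(1+4/\sqrt3)\approx0.302$ implies

$$\|X^\star-X\|_F\leqslant K_0\|X-X_r\|_F+K_1\epsilon,\tag{4}$$

with

$$K_0=\frac{4\sqrt2}{\sqrt3}\cdot\frac{1+(\sqrt2-1)\delta_{3r}}{1-(1+4/\sqrt3)\delta_{3r}},\qquad
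K_1=\frac{\sqrt3+2\sqrt2}{\sqrt3}\cdot\frac{2\sqrt{1+\delta_{3r}}}{1-(1+4/\sqrt3)\delta_{3r}}.$$

**Corollary 2.2** *Suppose that $\delta_{3r}<1/(1+4/\sqrt3)$. Then (3) holds for every $X$ with $K_0,K_1$ in place of $C_0,C_1$. Moreover, (4) holds as printed if $\operatorname{rank}(X)\leqslant11r/3$, or if $\|\mathcal AX_r-b\|_2\leqslant\epsilon$.*

Without some such restriction, (4) fails.

**Proposition 2.3** *Let $r,k,\ell$ be positive integers with $\ell\geqslant2k$, and let $m=n=k+\ell$ and $\epsilon=0$. There are an operator $\mathcal A$ with $\delta_{3r}\leqslant3r/k$ and a matrix $X$ of rank $\ell$ for which P has a unique solution $X^\star$, and*

$$\|X^\star-X\|_F\geqslant\tfrac12\sqrt{\ell/k}\;\|X\|_F\geqslant\tfrac12\sqrt{\ell/k}\;\|X-X_r\|_F.$$

For instance, take $k=30r$ and $\ell=144k$. Then $\delta_{3r}\leqslant0.1$, so $K_0<5.1$, whereas $\frac12\sqrt{\ell/k}=6$. Increasing first $k$ and then $\ell$ shows that no positive threshold on $\delta_{3r}$ and no dimension-free $K_0$ can rescue (4).

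The faulty step in [LB09] is the estimate of the term labelled (b). It uses $\|X-X_r\|_*\leqslant\sqrt r\,\|X-X_r\|_F$, although $X-X_r$ may have rank larger than $r$. The correction in (3) undoes exactly this step. Lemma 3.7 of that paper is also incorrect, since the maximum of $x+\alpha y$ on the unit circle is $\sqrt{1+\alpha^2}$. Corollary 2.2 shows that the stated threshold and constants are nevertheless valid for the corrected bound.

# 3 Proof of Performance Guarantee

We need one classical fact about singular values. Its standard proof is included for completeness.

**Lemma 3.1** (Mirsky [Mir60]) *For $Y,Z\in\mathbb C^{m\times n}$,*

$$\sum_{i=1}^d|\sigma_i(Y)-\sigma_i(Z)|\leqslant\|Y-Z\|_*.$$

**Proof** Let $F,G$ be Hermitian, and let $\mu_i$ denote the $i$-th largest eigenvalue. Split $F-G=D_+-D_-$ into positive and negative parts, and put $W=F+D_-=G+D_+$. By the min-max principle, $\mu_i(W)$ is at least $\mu_i(F)$ and $\mu_i(G)$. Hence

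$$\sum_i|\mu_i(F)-\mu_i(G)|\leqslant\operatorname{Tr}(2W-F-G)=\operatorname{Tr}(D_++D_-)=\|F-G\|_*.$$

Now take $F=\begin{pmatrix}0&Y\\Y^H&0\end{pmatrix}$, whose eigenvalues are the $\pm\sigma_i(Y)$ and $|m-n|$ zeros, and form $G$ from $Z$ in the same way. This gives the claim with both sides doubled. ∎

**Proof of Theorem 2.1**

Write $\delta=\delta_{2r}$ and $\tau=\|X-X_r\|_*$. Take a singular value decomposition

$$E=X^\star-X=\sum_{i=1}^de_iu_iv_i^H,\qquad e_1\geqslant\dots\geqslant e_d\geqslant0,$$

and define

$$h=(e_1,\dots,e_r,0,\dots,0),\qquad\lambda=\frac{\|h\|_1+2\tau}{r},\qquad R=\sqrt{\|h\|_2^2+r\lambda^2}.$$

*We first bound $R$ in terms of $h$.* Since $X$ is feasible for P, Lemma 3.1 applied to $X$ and $-E$ gives

$$\|X\|_*\geqslant\|X+E\|_*\geqslant\sum_{i\leqslant r}(\sigma_i(X)-e_i)+\sum_{i>r}(e_i-\sigma_i(X)).$$

Rearranging, and noting that $e_r\leqslant\|h\|_1/r$, we obtain

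$$\sum_{i>r}e_i\leqslant r\lambda,\qquad e_i\leqslant\lambda\quad(i>r).\tag{5}$$

Thus $\sum_{i>r}e_i^2\leqslant r\lambda^2$. Also $\sqrt r\,\lambda\leqslant\|h\|_2+2\tau/\sqrt r$, so by the triangle inequality in $\mathbb R^2$,

$$\|E\|_F\leqslant R\leqslant\sqrt2\,\|h\|_2+2\tau/\sqrt r.\tag{6}$$

*We next bound $h$ in terms of $R$.* Define $A\in\mathbb C^{p\times d}$ by $Az=\mathcal A(\sum_iz_iu_iv_i^H)$, and let $M=I-A^HA$. By (2), every principal submatrix of the Hermitian matrix $M$ of order at most $2r$ has spectral norm at most $\delta$. Since $X$ and $X^\star$ are both feasible, $\|Ae\|_2=\|\mathcal AE\|_2\leqslant2\epsilon$. With $y_i=|(Mh)_i|$, it follows that

$$\|h\|_2^2=\langle h,e\rangle=\langle Ah,Ae\rangle+\langle Mh,e\rangle\leqslant2\epsilon\sqrt{1+\delta}\,\|h\|_2+\sum_iy_ie_i.\tag{7}$$

Let $T$ index the $r$ largest of $y_{r+1},\dots,y_d$, or all of them if there are fewer than $r$. Let $\theta$ be the largest one left out, or $0$ if none is. In either case $r\theta=|T|\theta$, so (5) gives

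$$\sum_{i>r}y_ie_i\leqslant\theta\sum_{i>r}e_i+\sum_{i\in T}(y_i-\theta)e_i\leqslant\lambda\sum_{i\in T}y_i.\tag{8}$$

The set $J=\{1,\dots,r\}\cup T$ has at most $2r$ elements and contains the support of $h$. By (8) and the Cauchy–Schwarz inequality,

$$\sum_iy_ie_i\leqslant\sum_{i\leqslant r}y_ie_i+\sum_{i\in T}y_i\lambda\leqslant R\,\|M_{J,J}\,h_J\|_2\leqslant\delta R\,\|h\|_2.$$

Hence (7) yields $\|h\|_2\leqslant2\epsilon\sqrt{1+\delta}+\delta R$, which is also true if $h=0$. Substituting in (6),

$$(1-\sqrt2\,\delta)R\leqslant2\tau/\sqrt r+2\sqrt2\,\sqrt{1+\delta}\;\epsilon.$$

Since $\|E\|_F\leqslant R$, this proves (3). ∎

The passage to the vector $e$ and the matrix $A$ is from [OMFH11]. Pairing the error with its leading part, as in (7), follows [Can08] and [FR13]. Inequality (8) is the elementary fractional knapsack bound, and is dual to the polytope lemma of [CZ14]. Only the single linear functional $y$ has to be controlled, so the decomposition itself is never needed. Treating the leading part and a piece of the tail in one isometry estimate is akin to [AS14]. Selecting indices by the size of a correlation is familiar from greedy algorithms [NT09].

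**Proof of Corollary 2.2**

Since $\delta_{2r}\leqslant\delta_{3r}$ and $\sqrt2<1+4/\sqrt3$, Theorem 2.1 applies. Comparing numerators and denominators gives $\sqrt{8/3}\,C_0\leqslant K_0$ and $C_1\leqslant K_1$, which proves the first claim.

If $\operatorname{rank}(X)\leqslant11r/3$, then $X-X_r$ has rank at most $8r/3$. Hence $r^{-1/2}\|X-X_r\|_*\leqslant\sqrt{8/3}\,\|X-X_r\|_F$, and (3) implies (4).

If $\|\mathcal AX_r-b\|_2\leqslant\epsilon$, apply Theorem 2.1 with $X_r$ as the unknown matrix to get $\|X^\star-X_r\|_F\leqslant C_1\epsilon$. The triangle inequality and $K_0\geqslant1$ give (4). ∎

**Proof of Proposition 2.3**

Let $\eta=2k/\ell\leqslant1$, and put

$$N=\operatorname{diag}(I_k,\ \eta I_\ell),\qquad X=\operatorname{diag}(0_k,\ \eta I_\ell).$$

Let $\mathcal A$ be the orthogonal projection onto $N^\perp$, with values read as vectors in $\mathbb C^{n^2}$. The matrix $N$ has spectral norm $1$, and $\|N\|_F^2\geqslant k$. So for $\operatorname{rank}(Z)\leqslant3r$,

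$$0\leqslant\|Z\|_F^2-\|\mathcal AZ\|_2^2=\frac{|\langle Z,N\rangle|^2}{\|N\|_F^2}\leqslant\frac{\|Z\|_*^2}{k}\leqslant\frac{3r}{k}\|Z\|_F^2.$$

Thus $\delta_{3r}\leqslant3r/k$. For $b=\mathcal AX$, the feasible matrices are $X-cN$ with $c\in\mathbb C$, and

$$\|X-cN\|_*=k|c|+2k|1-c|\geqslant k+k|1-c|,$$

with equality at $c=1$. The unique solution is therefore $X^\star=X-N$. Finally, $\|X^\star-X\|_F=\|N\|_F\geqslant\sqrt k$, while $\|X-X_r\|_F\leqslant\|X\|_F=2k/\sqrt\ell$. ∎

# 4 Conclusion

The guarantee stated in [LB09] fails for general $X$, but holds with its original threshold and constants once the approximation error is measured by $r^{-1/2}\|X-X_r\|_*$. The corrected guarantee follows from two linear inequalities between $R$ and $\|h\|_2$. One comes from the optimality of $X^\star$, and the other from the isometry property on a single set of $2r$ directions. The proof uses no block decomposition, restricted orthogonality lemma, convex decomposition, or tuned parameter, and it still reaches the sharp condition $\delta_{2r}<1/\sqrt2$.
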